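# Quantum Fisher Information Sets the Cost of Predictive Surrogates for Processors with Noisy Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive surrogate is a classical model that learns from runs of a quantum processor to predict its mean values at new gate angles. We determine which single-qubit noise guarantees efficient surrogates. Consider $d$ independent uniform angles, each driving at most $m$ single-qubit rotations. Every rotation is followed by the same noise channel on its qubit. The rest of the processor is arbitrary, unknown and of unrestricted size. Let $F$ be the asymptotic quantum Fisher information per use of the noisy rotation. If $F$ is finite, linear regression on single-shot data reaches mean-square error $\epsilon$ from $\tilde{\mathcal O}((1+2md)^\Lambda/\epsilon)$ runs, where $\Lambda=2(1+(mF)^{1/3})^3\ln(16/\epsilon)$. For $F>0$, the exponent of $d$ is optimal within a factor that tends to two for large $m$ and small $\epsilon$. If $F$ is infinite, $2^{d^{\Omega(1)}}$ runs are necessary already for $m=3$. In this model, surrogates of polynomial cost therefore exist for all fixed $m$ and $\epsilon$ exactly when the noise forbids Heisenberg-limited phase estimation. The lower bounds use noiseless fixed gates. The upper bound rests on a strong form of the standard quantum limit: the Fourier weight of every mean value decays exponentially with the number of angles involved, at a rate independent of the circuit size.

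## I. Introduction

Access to large quantum processors is scarce, and many applications run one circuit at a great many parameter values. Predictive surrogates, as formulated and demonstrated by Liao et al. [1], replace most of these runs by classical inference. Because they are trained on the device, they need no model of its noise.

The existing guarantees are narrower than this aim. They assume small gradients [2], a concentrated spectrum [3,4], a small parameter region [5,6], or Clifford gates with Pauli noise and a separate angle for every rotation [1,7]. Floquet and Trotter circuits reuse their angles. For such circuits, the polynomial bounds of Ref. [1] require noise that removes almost all coherence at each rotation, or an input range that shrinks with the gate count. This leaves a basic question open:

*Which noise makes every processor predictable, and at what cost?*

Here we answer it for single-qubit rotations followed by single-qubit noise. We allow arbitrary operations between the rotations, and we let each of $d$ independent uniform angles be used $m$ times. The answer comes from quantum metrology. With $k$ uses of a noisy rotation, the best attainable Fisher information about its angle is either $(F+o(1))k$ or $\Theta(k^2)$ [8]. These are the standard quantum limit and the Heisenberg limit. We write $F=\infty$ in the second case.

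Our first result is that, for $0<F<\infty$, large fixed $m$ and small fixed $\epsilon$, the worst-case number of runs needed to train a surrogate is

$$d^{\,\Theta(mF\ln(1/\epsilon))}.$$

The hidden constant lies asymptotically between one and two. The upper bound holds however weak the noise is, and it is attained by regression on random inputs with one shot each. The lower bound holds even for learners that choose their inputs adaptively.

Our second result is that every single-qubit channel with $F=\infty$ admits processors that cannot be learned from polynomially many runs. Three uses of each angle suffice. Both lower bounds use noiseless fixed operations, as error-corrected metrology does. Finally, we extend polynomial learnability at fixed $m$ and $\epsilon$ to arbitrary Lipschitz tunable gates on a bounded number of qubits, provided that each is followed by a fixed amount of amplitude damping.

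## II. Main results

### A. Problem setup

A *processor* with input $\mathbf x\in[-\pi,\pi]^d$ prepares the state

$$\rho(\mathbf x)=\mathcal E_L\circ\mathcal G^{(L)}_{x_{j(L)}}\circ\cdots\circ\mathcal E_1\circ\mathcal G^{(1)}_{x_{j(1)}}(\rho_0).\tag{1}$$

The state $\rho_0$ and the *fixed operations* $\mathcal E_l$ are finite-dimensional and independent of $\mathbf x$, and are otherwise arbitrary. They may include non-Clifford gates, feedforward, error correction and a bath with memory. The processor has *reuse* $m$ if each index occurs at most $m$ times among $j(1),\dots,j(L)$.

Unless stated otherwise, each *tunable gate* acts on one qubit as

$$\mathcal G_x(\rho)=\mathcal N\big(R(x)\rho R(x)^\dagger\big),\qquad R(x)=e^{ixP},\quad P=|1\rangle\langle1|.\tag{2}$$

Up to a phase, $R(x)$ is the RZ gate. The noise $\mathcal N$ is any channel with a qubit input. Its output may be larger, which allows leakage and erasure.

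For an observable with $\|O\|\le1$, the target function and the prediction error of a surrogate $h$ are

$$f(\mathbf x)=\operatorname{Tr}(\rho(\mathbf x)O),\qquad \mathsf R(h)=\mathbb E_{\mathbf x\sim\mathbb D}|h(\mathbf x)-f(\mathbf x)|^2 .$$

Throughout, $0<\epsilon\le1/2$. For uniform $\mathbb D$, let $n^*(d,m,\epsilon)$ be the least number of runs with which one classical learner achieves $\mathbb E\,\mathsf R(h)\le\epsilon$ on every processor with noise $\mathcal N$ and reuse $m$. This learner may choose inputs and measurements adaptively. The size of the processor is not restricted.

Let $V$ be a Stinespring isometry of $\mathcal N$. The *Kraus span* of $\mathcal N$ is the space of operators $V^\dagger\Gamma V$, where $\Gamma$ acts on the environment. Define

$$F=4\min\big\{\|\Gamma V-VP\|^2:\ \Gamma=\Gamma^\dagger,\ V^\dagger\Gamma V=P\big\},\tag{3}$$

and set $F=\infty$ if $P$ is outside the Kraus span. This is the asymptotic quantum Fisher information per use [8].

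For amplitude damping with decay probability $\gamma$, one has $F=4(1-\gamma)/\gamma$ [9]. For Pauli noise [8],

$$\frac1{1+F}=\frac{4p_Ip_Z}{p_I+p_Z}+\frac{4p_Xp_Y}{p_X+p_Y},$$

with $0/0=0$. When $p_Z\le p_I$, the right side lies between two and four times $\min\{p_X,p_Y\}+p_Z$. The latter is the noise parameter in Ref. [1].

### B. Predictive surrogates at the standard quantum limit

The surrogate $h_\Lambda$ is built in two steps. First, the learner draws $n$ inputs from $\mathbb D$ and measures $O$ once at each. Second, it fits the outcomes by least squares with the features

$$\cos(\boldsymbol\omega\cdot\mathbf x),\ \sin(\boldsymbol\omega\cdot\mathbf x),\qquad \boldsymbol\omega\in\{-m,\dots,m\}^d,\quad\|\boldsymbol\omega\|_0\le\Lambda,\tag{4}$$

and clips the fit to $[-1,1]$. The formal statement and proof of the following guarantee are in Supplementary Material (SM) B.

**Theorem 1 (Informal).** *Let $F<\infty$ and let $\mathbb D$ be uniform. Every processor with reuse $m$ satisfies*

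$$\sum_{\|\boldsymbol\omega\|_0\ge k}|\hat f(\boldsymbol\omega)|^2\le\exp\Big(-\frac{k}{2(1+(mF)^{1/3})^3}\Big)\qquad\text{for all }k.\tag{5}$$

*For $\Lambda=2(1+(mF)^{1/3})^3\ln(16/\epsilon)$, the surrogate achieves $\mathbb E\,\mathsf R(h_\Lambda)\le\epsilon$ from $n=\tilde{\mathcal O}((1+2md)^\Lambda/\epsilon)$ runs, with $\operatorname{poly}(n)$ arithmetic operations.*

Neither the qubit count nor the depth enters this bound. The learner needs only $m$ and an upper bound on $F$.

The difficulty is that reused angles destroy the orthogonality of Pauli paths, and the uses of different angles can be interleaved in any order. We compare the whole processor with a product of reference states, one per angle, each with Fisher information about $mF$. Informally, $f$ is the mean of an observable on these states whose second moment is at most one. That observable need not be bounded, but its second moment is enough to prove Eq. (5).

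**Remark.** The formal statement covers all product distributions, with an adjusted exponent. It also covers multi-qubit Pauli rotations and noise that varies from gate to gate.

The next theorem, proved in SM C, shows that the exponent has the right dependence on $m$, $F$ and $\epsilon$.

**Theorem 2.** *Let $0<F<\infty$ and $0<\delta<1$. There is $m_0=m_0(\mathcal N,\delta)$ such that, for all $m\ge m_0$ and $\epsilon\le1/30$,*

$$n^*(d,m,\epsilon)\ge\epsilon\binom dk,\qquad k=\Big\lfloor(1-\delta)\,mF\ln\frac1{11\epsilon}\Big\rfloor .$$

For sufficiently large $m$ and all $\epsilon\le1/30$, the two theorems give

$$\Big\lfloor(1-\delta)mF\ln\frac1{11\epsilon}\Big\rfloor\le\liminf_{d\to\infty}\frac{\ln n^*}{\ln d}\le\limsup_{d\to\infty}\frac{\ln n^*}{\ln d}\le(2+\delta)mF\ln\frac{16}\epsilon.\tag{6}$$

### C. Failure of predictive surrogates at the Heisenberg limit

Channels with $F=\infty$ need not be weak. They include bit flips of any strength, and a complete measurement along any axis other than the rotation axis. The following theorem, proved in SM D, applies to all of them.

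**Theorem 3.** *Let $\mathcal N$ be a channel with a qubit input and $F=\infty$, and let $\mathbb D$ be uniform.*

*(i) $n^*(d,3,1/2)=\Omega\big(2^{d^{1/10}}\big)$.*

*(ii) Suppose every processor with noise $\mathcal N$, reuse $3$ and $G$ elementary gates has a classical circuit $h$ of size $\operatorname{poly}(G)$ with $\mathsf R(h)\le1/10$. Then discrete logarithms modulo every prime $q$ have classical circuits of size $\operatorname{poly}(\log q)$.*

Part (ii) shows that, if discrete logarithms are hard for classical circuits, unlimited training data do not help.

The known Heisenberg-limited protocols correct errors near a known angle [8], whereas our angles are uniformly random. We construct a three-use protocol that works for all angles at once. It lets the processor extract many almost noiseless bits from its input and then apply any function to them.

Theorems 1 and 3 give the dichotomy: *for gates of the form (2), $n^*(d,m,\epsilon)$ is polynomial in $d$ for all fixed $m$ and $\epsilon$ if and only if $F<\infty$.*

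### D. Predictive surrogates for arbitrary tunable gates

On hardware, the error of a gate may depend on its angle. This does not affect polynomial learnability when the Kraus span of the subsequent noise is *full*, meaning that it contains all operators. Amplitude damping of any positive strength on each qubit has this property.

**Theorem 4.** *Fix a finite-dimensional channel $\mathcal N$ with full Kraus span. Let every tunable gate be $\mathcal N\circ\mathcal A_x^{(l)}$, where $x\mapsto\mathcal A^{(l)}_x$ is an unknown family of channels that is $\mathsf L$-Lipschitz in diamond norm, with $\mathsf L\ge1$. Under every product distribution, every such processor with reuse $m$ can be learned to expected error $\epsilon$ from random single-shot data, using*

$$(\mathsf Ldm/\epsilon)^{\mathcal O(c^m\ln(1/\epsilon))}$$

*runs and arithmetic operations. The constant $c$ depends only on $\mathcal N$.*

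The proof is in SM E.

### E. Applications to digital quantum simulation

In the Floquet experiment of Ref. [1], each period applies one common rotation to all $N$ qubits and one rotation for each disordered coupling. The couplings are independent and uniform on an interval, and after $t$ periods each has been used $t$ times.

Suppose the disordered rotations have Fisher information at most $F$. For each value of the common angle, its rotations count as fixed operations, so the bound of SM B applies with $m=t$. The truncated function is a trigonometric polynomial of degree at most $Nt$ in the common angle. Including these frequencies multiplies the number of features by $2Nt+1$. Hence

$$(Nt)^{\mathcal O((1+tF)\ln(1/\epsilon))}$$

runs suffice when the common angle is drawn independently from any distribution. This holds for every observable of norm at most one and for every connectivity.

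Some nonlinear properties are covered as well. The function $\operatorname{Tr}(O\rho(\mathbf x)^{\otimes r})$ is a mean value of a processor with reuse $rm$. For example, subsystem purities can be learned to additive error from swap tests.

## III. Discussion and outlook

We have shown that the Fisher information of a noisy single-qubit rotation decides whether all processors built from it have efficient surrogates under independent uniform angles. It also fixes the exponent of their cost, asymptotically within a factor of two.

The exponent is large for weak noise. Theorem 2 shows that this is unavoidable in the worst case, so the small training sets in Ref. [1] must be explained by further structure. Some assumption on the joint distribution is also necessary. A distribution that makes many coordinates equal simulates arbitrarily large reuse, and Theorem 2 then excludes every fixed exponent when $0<F<\infty$.

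Several questions remain open. We have not closed the factor of two in Eq. (6). Theorem 3 does not cover multi-qubit noise or reuse below three. It would also be useful to know how much the exponent falls when the fixed operations are necessarily noisy.

## SM A. Preliminary

### 1. Notation and basic tools

We write $z=e^{ix}$ and $z'=e^{ix'}$, and we omit tensor factors of the identity. Inner products and norms of functions are those of $L^2(\mathbb D)$.

For a product distribution, splitting each factor into constants and mean-zero functions gives the orthogonal decomposition $f=\sum_{S\subseteq[d]}f_S$. Each $f_S$ is a linear combination of the conditional expectations $\mathbb E[f\mid\mathbf x_T]$ with $T\subseteq S$. Put $f^{\ge k}=\sum_{|S|\ge k}f_S$. For uniform inputs, this collects the Fourier modes with $\|\boldsymbol\omega\|_0\ge k$.

For $|w|<1$, the unit vector

$$\chi[w]=\sqrt{1-|w|^2}\,\sum_{k\ge0}w^k|k\rangle$$

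satisfies $\mathsf S\chi[w]=w\chi[w]$, where $\mathsf S=\sum_k|k\rangle\langle k+1|$ has norm one. We write $|\alpha\rangle_{\rm coh}$ for a coherent state of one or several modes. Two coherent states have an overlap of modulus $e^{-\|\alpha-\alpha'\|^2/2}$.

**Lemma 1** (Theorems 1 and 2 of Ref. [8]). *Let $F_k$ be the largest quantum Fisher information at $x=0$ attainable with $k$ parallel uses of the gate (2) and an ancilla. If $F<\infty$, then $F_k/k\to F$. Otherwise $F_k=\Theta(k^2)$.*

**Lemma 2** (Theorem 11.3 of Ref. [10]). *Consider $n$ i.i.d. examples whose labels lie in $[-1,1]$ and have conditional mean $f$. Let $h$ be the least-squares fit in a $D$-dimensional space $\mathcal V$, clipped to $[-1,1]$. Then, with a universal implied constant,*

$$\mathbb E\|h-f\|^2\le\mathcal O\Big(\frac{D(1+\ln n)}n\Big)+8\inf_{g\in\mathcal V}\|g-f\|^2 .$$

Clipping never increases the error, so in lower bounds we assume $|h|\le1$.

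**Lemma 3.** *Let a random index $\mathbf a$ select a function $g_{\mathbf a}$ and a processor whose output is one classical bit. Suppose that for every fixed $|h|\le1$, the variable $\langle h,g_{\mathbf a}\rangle$ is centered and sub-Gaussian with variance proxy $v$. Then the output of any learner making $n$ runs satisfies $\mathbb E\langle h,g_{\mathbf a}\rangle\le\sqrt{2vn\ln2}$.*

*Proof.* Fix the learner's randomness. Its output then belongs to a list of at most $2^n$ functions that does not depend on $\mathbf a$. Apply the sub-Gaussian maximal inequality to this list. ∎

### 2. Literature review

**Surrogates and simulators.** Fontana et al. [7] proved Fourier decay for Clifford circuits with Pauli noise and independent single-use angles; see also Ref. [11]. Liao et al. [1] combined this decay with the learner of Du, Hsieh and Tao [2]. Their results are the closest to Theorem 1. Wang, Du and Tao [3] bound the learning cost through an entropy of the frequency distribution of a circuit. Our criterion concerns the noise and holds for all circuits at once. Regression on low-degree features goes back to Linial, Mansour and Nisan [12].

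**Quantum metrology.** The minimization in Eq. (3) originates in Ref. [13]. It bounds sequential protocols [14] and is attainable [8]. Combining the sequential bound with the gradient argument of Ref. [2] would give a truncation level $\mathcal O(mF/\epsilon)$ for uniform inputs. That already gives a polynomial cost at fixed $\epsilon$, but one that is exponential in $1/\epsilon$. Equation (5) gives the optimal logarithmic level.

**Sources of the techniques.** Replacing channels by program states is a standard route to metrological bounds [9,15]. The simulation methods of Ref. [9] do not cover amplitude damping, and we use a weaker relation than physical simulation. Cross-overlap conditions on Kraus operators and geometric program states appear in the work of Hillery, Ziman and Bužek [16], and reusable phase references in that of Åberg [17]. The quadratic form in Lemma 6 is the one behind Beigi's quantum maximal correlation [18]. Chen et al. [19] proved low-degree approximations for bounded observables on random product states. SM C uses two-stage estimation [20], and SM D uses the Gram-matrix description of query algorithms [21].

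## SM B. Learnability at the standard quantum limit (Proof of Theorem 1)

We first give the formal statement and three lemmas, and then prove the theorem. If $F=0$, then $\Gamma V=VP$ for some $\Gamma$, so $VR(x)=e^{ix\Gamma}V$ and $f$ is constant. We therefore assume $F>0$.

**Theorem** (Formal statement of Theorem 1). *Consider a processor with reuse $m$. Let its $l$-th tunable gate be $e^{ixP_l}$ followed by a channel $\mathcal N_l$, where $P_l$ is any projector. Suppose the quantity (3) is at most $F\in(0,\infty)$ for every $l$. Let $\mathbb D$ be a product distribution, and put*

$$\mathcal I=mF+3(mF)^{2/3}+2(mF)^{1/3}.$$

*Take $\beta=18e^{2mF}$. Alternatively, take $\beta=C_{\rm P}\mathcal I$ if every marginal satisfies $\operatorname{Var}\phi\le C_{\rm P}\,\mathbb E|\phi'|^2$ for smooth $2\pi$-periodic $\phi$. Then*

$$\|f^{\ge k}\|^2\le\Big(\frac\beta{1+\beta}\Big)^{k/2}\quad\text{for all integers }k\ge0.\tag{B1}$$

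*For $\Lambda=2(1+\beta)\ln(16/\epsilon)$ and $D=(1+2md)^\Lambda$, a sample of size $n=\mathcal O(D\epsilon^{-1}\ln(D/\epsilon))$ gives $\mathbb E\,\mathsf R(h_\Lambda)\le\epsilon$.*

The uniform distribution has $C_{\rm P}=1$, and $1+\mathcal I\le(1+(mF)^{1/3})^3$. Since $\beta$ may be replaced by any larger number, this gives the informal statement. The uniform distribution on an interval of length $\ell$ admits $C_{\rm P}=\ell^2/\pi^2$.

**Definition.** Let $e(x)$ and $\chi(x)$ be unit vectors in separable Hilbert spaces. A family of channels is *dominated by $e$ with catalyst $\chi$* if there exist

- Stinespring isometries $V_x$ of the family, with a common environment;
- operators $C(x,x')=C(x',x)^\dagger$ on that environment, with $C(x,x)=\mathbb 1$;
- operators $B_x$ with $\|B_x\|\le1$,

such that for all $x,x'$ and all input vectors $\phi$,

$$B_x\big(\phi\otimes\chi(x')\otimes e(x')\big)=\langle e(x)|e(x')\rangle\;C(x,x')V_{x'}\phi\otimes\chi(x').\tag{B2}$$

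The operator $B_x$ depends on $x$, so this is not a physical simulation of the gate. All families used below are continuous or have a finite parameter set, so no question of measurability arises.

**Lemma 4.** *For every $0<\lambda<1$, each gate in the formal statement is dominated by $e(x)=|\sqrt{F/(4\lambda)}\,\bar z\rangle_{\rm coh}$ with catalyst $\chi[\sqrt\lambda\,z]$.*

**Lemma 5.** *Suppose the $l$-th tunable gate of a processor is dominated by $e_l$ with catalyst $\chi_{j(l)}$, for every $l$. Define the reference states*

$$\tau_j(x)=\chi_j(x)\otimes\bigotimes_{l:\,j(l)=j}e_l(x),\qquad\tau(\mathbf x)=\bigotimes_j\tau_j(x_j).$$

*There are vectors $w(\mathbf x)$ of norm at most one such that $M(\mathbf x',\mathbf x)=\langle\tau(\mathbf x')|w(\mathbf x)\rangle$ satisfies*

$$M(\mathbf x',\mathbf x)=\overline{M(\mathbf x,\mathbf x')},\qquad M(\mathbf x,\mathbf x)=f(\mathbf x).$$

**Lemma 6.** *In the setting of Lemma 5, let $\mathbb D=\bigotimes_j\mathbb D_j$. Write $\mu_A(x)$ and $v_A(x)$ for the mean and variance of an observable $A$ in $\tau_j(x)$. Suppose that, for every $j$ and every bounded Hermitian $A$,*

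$$\operatorname{Var}_{x\sim\mathbb D_j}\mu_A(x)\le\beta\,\mathbb E_{x\sim\mathbb D_j}v_A(x).\tag{B3}$$

*Then Eq. (B1) holds.*

*Proof of Theorem 1.* Use Lemma 4 with the same $\lambda$ for all gates. We verify Eq. (B3) for each choice of $\beta$.

*Marginals with a Poincaré inequality.* We have $\tau_j(x)=e^{ixH}\tau_j(0)$, where $H$ is the number operator of the catalyst minus those of the coherent modes. Their number distributions are geometric and Poisson, so

$$4\operatorname{Var}H\le\frac{4\lambda}{(1-\lambda)^2}+\frac{mF}\lambda .$$

For $\lambda=u/(1+u)$ with $u=\frac12(mF)^{1/3}$, the right side equals $\mathcal I$. The uncertainty relation gives $|\mu_A'|^2\le\mathcal I\,v_A$. Hence Eq. (B3) holds with $\beta=C_{\rm P}\mathcal I$.

*Arbitrary marginals.* Write $\tau=\tau_j(x)$ and $\tau'=\tau_j(x')$, and suppose that $|\langle\tau'|\tau\rangle|\ge c_*$ for all $x,x'$. The identity

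$$(\mu_A(x)-\mu_A(x'))\langle\tau'|\tau\rangle=\langle(A-\mu_A(x'))\tau'|\tau\rangle-\langle\tau'|(A-\mu_A(x))\tau\rangle$$

gives $c_*|\mu_A(x)-\mu_A(x')|\le\sqrt{v_A(x)}+\sqrt{v_A(x')}$. Squaring and averaging over independent $x,x'$ proves Eq. (B3) with

$$\beta=2/c_*^2.\tag{B4}$$

For $\lambda=1/2$, the catalyst overlap has modulus at least $1/3$, and each coherent overlap has modulus at least $e^{-F}$. Thus $\beta=18e^{2mF}$ is admissible.

*Learning.* Lemma 6 now gives Eq. (B1). In particular, the components with $|S|>\Lambda$ have total squared norm at most $e^{-\Lambda/(2(1+\beta))}=\epsilon/16$.

The function $f$ is a trigonometric polynomial of degree at most $m$ in each variable, and so are its conditional expectations. Therefore $\sum_{|S|\le\Lambda}f_S$ lies in the span of the features (4). This span has dimension $\sum_{k\le\Lambda}\binom dk(2m)^k\le D$. Lemma 2 gives the sample bound, and least squares takes $\operatorname{poly}(n)$ arithmetic operations. ∎

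### 1. Domination of a noisy rotation (Proof of Lemma 4)

We start with a criterion that is used again in SM E. Let $V_x$ and $C$ be as in the first two items of the definition. Suppose that

$$C(x,x')V_{x'}=V_x+\sum_{i=1}^r\big(c_i(x')-c_i(x)\big)\,\Xi_i(x)\,U_{x'},\qquad V_x^\dagger\Xi_i(x)=0,\tag{B5}$$

for scalars $c_i(x)$ and operators $\Xi_i(x)$, $U_x$. Suppose also that a bounded operator $\tilde U$ satisfies $\tilde U(\phi\otimes\chi(x))=U_x\phi\otimes\chi(x)$ for all $x$ and $\phi$. Let $a>0$ satisfy

$$a\ge\|\tilde U\|^2\,\sup_x\Big\|\sum_i\Xi_i(x)\Xi_i(x)^\dagger\Big\|.\tag{B6}$$

We claim that the family is dominated by $e(x)=|\sqrt a\,c(x)\rangle_{\rm coh}$ with catalyst $\chi$, where $c=(c_1,\dots,c_r)$.

Let $b_i$ be the annihilation operators, and put $e_i(x)=(b_i^\dagger-\sqrt a\,\overline{c_i(x)})e(x)$. The vectors $e(x),e_1(x),\dots,e_r(x)$ are orthonormal, and

$$\langle e_i(x)|e(x')\rangle=\sqrt a\,\big(c_i(x')-c_i(x)\big)\langle e(x)|e(x')\rangle .$$

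Therefore

$$B_x=V_x\otimes\langle e(x)|+a^{-1/2}\sum_i\Xi_i(x)\tilde U\otimes\langle e_i(x)|$$

satisfies Eq. (B2). The first term has norm one, and the remaining sum has norm at most one by Eq. (B6). These two operators have orthogonal initial spaces. Their ranges are orthogonal by Eq. (B5). Hence $\|B_x\|\le1$, which proves the claim.

For a noisy rotation, take an optimal $\Gamma$ in Eq. (3) and put $\Xi=\Gamma V-VP$. Then $V^\dagger\Xi=0$ and $\|\Xi\|^2\le F/4$. Set

$$V_x=VR(x),\qquad C(x,x')=\mathbb 1+(z\bar z'-1)\Gamma .$$

This $C$ has the required symmetry and diagonal. Since $\mathbb 1+(z\bar z'-1)P=R(x)R(x')^\dagger$,

$$C(x,x')V_{x'}=V_x+(\bar z'-\bar z)\,z\,\Xi\,R(x').$$

This is Eq. (B5) with $r=1$, $c_1(x)=\bar z$, $\Xi_1(x)=z\Xi$ and $U_x=R(x)$. The operator

$$\tilde U=(\mathbb 1-P)\otimes\mathbb 1+\lambda^{-1/2}P\otimes\mathsf S$$

implements $R(x)$ on the catalyst $\chi[\sqrt\lambda z]$, and $\|\tilde U\|^2\le1/\lambda$. We may thus take $a=F/(4\lambda)$. ∎

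### 2. From gates to processors (Proof of Lemma 5)

Purify $\rho_0$ and dilate every channel in Eq. (1) to an isometry with its own environment. This gives a unit vector $\psi(\mathbf x)$ with $f(\mathbf x)=\langle\psi(\mathbf x)|O|\psi(\mathbf x)\rangle$. Define

$$\mathbf C(\mathbf x,\mathbf x')=\bigotimes_lC_l(x_{j(l)},x'_{j(l)}),\qquad\chi(\mathbf x)=\bigotimes_j\chi_j(x_j),\qquad e(\mathbf x)=\bigotimes_le_l(x_{j(l)}).$$

The operator $\mathbf C$ acts only on the environments of the tunable gates, so it commutes with $O$.

Fix $\mathbf x$. In the dilated circuit, replace the $l$-th tunable gate by its contraction $B^{(l)}_{x_{j(l)}}$, acting also on catalyst $j(l)$ and on the register of $e_l$. With the initial vector inserted, the circuit becomes a contraction $\mathbf B_{\mathbf x}$ defined on the reference space.

Now apply $\mathbf B_{\mathbf x}$ to $\tau(\mathbf x')$. By Eq. (B2), each step returns its catalyst unchanged and in a product with the other registers. No later step touches that step's environment. Induction over the gates therefore gives

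$$\mathbf B_{\mathbf x}\tau(\mathbf x')=\langle e(\mathbf x)|e(\mathbf x')\rangle\;\mathbf C(\mathbf x,\mathbf x')\psi(\mathbf x')\otimes\chi(\mathbf x').$$

Set $w(\mathbf x)=\mathbf B_{\mathbf x}^\dagger\big(O\psi(\mathbf x)\otimes\chi(\mathbf x)\big)$, which has norm at most one. Then

$$M(\mathbf x',\mathbf x)=\langle\tau(\mathbf x')|\tau(\mathbf x)\rangle\,\langle\psi(\mathbf x')|\,O\,\mathbf C(\mathbf x',\mathbf x)\,|\psi(\mathbf x)\rangle .$$

Both assertions follow from $\mathbf C(\mathbf x',\mathbf x)^\dagger=\mathbf C(\mathbf x,\mathbf x')$ and $\mathbf C(\mathbf x,\mathbf x)=\mathbb 1$. ∎

### 3. Truncation error (Proof of Lemma 6)

*A correlation bound.* Define operators from $L^2(\mathbb D)$ to the reference space by

$$\mathsf Ju=\mathbb E[u(\mathbf x)\tau(\mathbf x)],\qquad\mathsf Wu=\mathbb E[u(\mathbf x)w(\mathbf x)].$$

Both have Hilbert–Schmidt norm at most one. By Lemma 5, $\mathsf M=\mathsf J^\dagger\mathsf W$ is self-adjoint.

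Let $\{u_i\}$ be a complete orthonormal eigenbasis of $\mathsf G=\mathsf J^\dagger\mathsf J$, with eigenvalues $s_i\ge0$. The vectors $\tilde u_i=\mathsf Ju_i/\sqrt{s_i}$ with $s_i>0$ are orthonormal. Put $W_{ik}=\langle\tilde u_i|\mathsf Wu_k\rangle$, and set $W_{ik}=0$ if $s_i=0$. Then $\mathsf M_{ik}=\sqrt{s_i}\,W_{ik}$ and $\sum_{i,k}|W_{ik}|^2\le1$. Self-adjointness gives

$$|\mathsf M_{ik}|=|\mathsf M_{ik}\mathsf M_{ki}|^{1/2}=(s_is_k)^{1/4}|W_{ik}W_{ki}|^{1/2}.$$

Regard a bounded real function $g$ as a multiplication operator with entries $g_{ik}$. Since $M(\mathbf x,\mathbf x)=f(\mathbf x)$, we have $\langle g,f\rangle=\operatorname{Tr}(g\mathsf J^\dagger\mathsf W)$. Cauchy–Schwarz and $\sum_{i,k}|W_{ik}W_{ki}|\le1$ now yield

$$\langle g,f\rangle^2\le Q(g):=\sum_{i,k}\sqrt{s_is_k}\,|g_{ik}|^2=\operatorname{Tr}(\mathsf G^{1/2}g\,\mathsf G^{1/2}g).\tag{B7}$$

*Product structure.* Let $\kappa$ be the integral kernel of the Hilbert–Schmidt operator $\mathsf G^{1/2}$. Then $Q(g)=\langle g,\mathsf Tg\rangle$, where $\mathsf T$ has the symmetric kernel $|\kappa|^2$. The identity $\operatorname{Tr}(\mathsf Gg)=\mathbb Eg$ for all bounded $g$ shows that $\mathsf T1=1$. Hence $\mathsf T$ is a positive semidefinite Markov operator. Since $\tau$ and $\mathbb D$ are products, so are $\mathsf G$ and $\mathsf T=\bigotimes_j\mathsf T_j$.

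*One coordinate.* Use the same notation for a single factor, and let $g$ be bounded and real with mean zero. We have

$$\|g\|^2=\operatorname{Tr}(\mathsf Gg^2)=\sum_{i,k}\frac{s_i+s_k}2|g_{ik}|^2.$$

For a finite set $I$ of indices with $s_i>0$, define

$$\Sigma_I=\sum_{i,k\in I}\frac{2s_is_k}{s_i+s_k}|g_{ik}|^2,\qquad A=\sum_{i,k\in I}\frac{2\sqrt{s_is_k}}{s_i+s_k}\,g_{ik}\,|\tilde u_i\rangle\langle\tilde u_k|.$$

Direct substitution gives

$$\mathbb E[g\mu_A]=\operatorname{Tr}(A\mathsf Jg\mathsf J^\dagger)=\Sigma_I,\qquad\mathbb E[\mu_A^2+v_A]=\operatorname{Tr}(A^2\mathsf J\mathsf J^\dagger)=\Sigma_I .$$

Put $\theta=\sqrt{\beta/(1+\beta)}$. The second identity and Eq. (B3) imply $\operatorname{Var}\mu_A\le\theta^2\Sigma_I$. The first then gives $\Sigma_I^2\le\|g\|^2\theta^2\Sigma_I$, so $\Sigma_I\le\theta^2\|g\|^2$.

The product of the arithmetic and harmonic means of $s_i,s_k$ is $s_is_k$. Another application of Cauchy–Schwarz therefore gives

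$$Q(g)\le\|g\|\,\sup_I\Sigma_I^{1/2}\le\theta\|g\|^2 .$$

Thus each $\mathsf T_j$ fixes constants and has norm at most $\theta$ on mean-zero functions.

*Conclusion.* The function $g=f^{\ge k}$ is bounded, and the product structure gives $Q(g)\le\theta^k\|g\|^2$. By Eq. (B7), $\|g\|^4=\langle g,f\rangle^2\le\theta^k\|g\|^2$. ∎

## SM C. Lower bound on the exponent (Proof of Theorem 2)

The hard processors estimate every angle and then evaluate a random function of the estimates.

**Lemma 7.** *Let $0<F<\infty$ and $0<\delta<1$. For all large $m$, there is a protocol with at most $m$ uses of the gate (2) and an output $y$ such that, for uniform $x$, the number $\varrho=\mathbb Ee^{i(y-x)}$ is positive and*

$$\varrho^2\ge\exp\Big(-\frac1{(1-\delta)mF}\Big).$$

*Proof of Theorem 2.* Take $m$ large enough that Lemma 7 applies and $(1-\delta)mF\ge1$, so that $k\ge1$. We may assume $d\ge k$. Put $D=\binom dk$ and $x_S=\sum_{j\in S}x_j$. With independent standard Gaussians $\mathbf a=(a_S,a'_S)$, define

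$$g_{\mathbf a}(\mathbf x)=D^{-1/2}\sum_{|S|=k}\big(a_S\cos x_S+a_S'\sin x_S\big).$$

For each $\mathbf x$, this is a standard Gaussian. Its covariance with $g_{\mathbf a}(\mathbf y)$ is $D^{-1}\sum_S\cos(y_S-x_S)$.

The processor applies Lemma 7 to each angle separately and obtains $\mathbf y$. It outputs a single sign with mean $\sin g_{\mathbf a}(\mathbf y)$ and discards everything else. Let $f_{\mathbf a}$ be its mean value. Gaussian integration by parts gives

$$\mathbb E_{\mathbf a}\langle f_{\mathbf a},g_{\mathbf a}\rangle=e^{-1/2}D^{-1}\sum_S\mathbb E\cos(y_S-x_S)=e^{-1/2}\varrho^k\ge2\sqrt\epsilon .$$

The last step uses $\varrho^{2k}\ge11\epsilon>4e\epsilon$.

Since $\mathbb E\|g_{\mathbf a}\|^2=1$, a learner with expected error at most $\epsilon$ has $\mathbb E\langle h,g_{\mathbf a}\rangle\ge\sqrt\epsilon$. For fixed $|h|\le1$, Bessel's inequality shows that the Gaussian $\langle h,g_{\mathbf a}\rangle$ has variance at most $1/(2D)$. Lemma 3 gives $\epsilon\le n\ln2/D$. ∎

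### 1. Estimating one angle (Proof of Lemma 7)

By Lemma 1, some probe for $r$ parallel uses has output $\rho_x$ with Fisher information $F'\ge(1-\delta/2)rF$ at $x=0$. Let $A$ be the symmetric logarithmic derivative at $x=0$, divided by $F'$. Since $\rho_x$ is smooth, $A$ has mean $x+\mathcal O(x^2)$ and variance $1/F'+\mathcal O(|x|)$ for $|x|\le\pi$. All constants here depend only on $\mathcal N$ and $\delta$.

Because $F>0$, we have $\mathcal N(|1\rangle\langle0|)\ne0$. Applying the gate to half of a Bell pair thus gives a state in which the coefficients of $1,z,\bar z$ are nonzero and mutually orthogonal. There are therefore observables with means $\cos x$ and $\sin x$.

Spend $\lfloor m^{3/4}\rfloor$ uses on these two observables, and let $x_0$ be the argument of the resulting empirical estimate $\hat z$ of $z$. Let $\Delta\in[-\pi,\pi]$ represent $x-x_0$. Since $|\Delta|\le\pi|\hat z-z|$, we have $\mathbb E\Delta^4=\mathcal O(m^{-3/2})$.

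Precede each remaining use by $R(-x_0)$, and group these uses into $(1-o(1))m/r$ blocks. Measure $A$ on each block, and let $y$ be $x_0$ plus the average outcome. Its mean-square error on the circle is at most

$$\frac{1/F'+\mathcal O(\mathbb E|\Delta|)}{(1-o(1))m/r}+\mathcal O(\mathbb E\Delta^4)\le\frac{1+o(1)}{(1-\delta/2)mF}.$$

The inequality $\cos u\ge1-u^2/2$ gives the required bound on $|\varrho|$ for large $m$. Adding a constant to $y$ makes $\varrho$ positive. ∎

## SM D. Hardness at the Heisenberg limit (Proof of Theorem 3)

Throughout this section, $\mathcal N$ has a qubit input and $F=\infty$. Implied constants depend only on $\mathcal N$.

**Lemma 8.** *For every sufficiently small $\eta>0$ there is $p=1-\mathcal O(\eta)$ with the following property. Let a control register hold one of finitely many values $t\in[-\eta,\eta]$. There is a circuit with three uses of the gate (2) whose dilation maps $|t\rangle$ to $|t\rangle\Psi_t(x)$, where*

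$$\langle\Psi_0(x)|\Psi_t(x)\rangle=e^{2ipt\sin x}+\mathcal O(\eta^3)$$

*uniformly in $x$ and $t$. The vector $\Psi_t(x)$ includes all environments. Apart from the control, the circuit acts on registers of bounded dimension.*

**Lemma 9.** *Let $d$ be large and $r=\lfloor d^{1/10}\rfloor$. There are a map $\mathsf b:[-\pi,\pi]^d\to\{\pm1\}^r$ and a processor of size $\operatorname{poly}(d)$ with reuse $3$ such that, for uniform $\mathbf x$, the string $\mathsf b(\mathbf x)$ is uniform and the processor outputs it with probability $1-o(1)$. Given a string $\mathbf s$, one can sample $\mathbf x$ conditioned on $\mathsf b(\mathbf x)=\mathbf s$ with a polynomial-size classical circuit, up to negligible error.*

*Proof of Theorem 3.* For $\phi:\{\pm1\}^r\to\{\pm1\}$, apply $\phi$ to the output in Lemma 9 and discard everything else. The resulting mean value satisfies $\|f_\phi-\phi\circ\mathsf b\|=o(1)$, uniformly in $\phi$.

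(i) Choose $\phi$ uniformly at random. A learner with expected error at most $1/2$ has

$$\mathbb E\langle h,\phi\circ\mathsf b\rangle\ge1-2^{-1/2}-o(1).$$

For fixed $|h|\le1$, this inner product is a sum of $2^r$ independent signs with coefficients of modulus at most $2^{-r}$. Lemma 3 with $v=2^{-r}$ gives $n=\Omega(2^r)$.

(ii) Let $q$ be an $r$-bit prime and fix a generator modulo $q$. Read strings as integers. Put $\phi(s)=-1$ if $1\le s<q$ and the discrete logarithm of $s$ is at least $(q-1)/2$, and put $\phi(s)=1$ otherwise. By Shor's algorithm [22], a processor of size $\operatorname{poly}(r)$ realizes $f_\phi$ up to $o(1)$.

If $\mathsf R(h)\le1/10$, then $\operatorname{sign}h$ differs from $\phi\circ\mathsf b$ with probability at most $1/10+o(1)$. At least half of all strings satisfy $1\le s<q$. Using the conditional sampler, we can therefore predict $\phi(s)$ for a uniform nonzero residue with error at most $1/5+o(1)$. Blum and Micali [23] showed that any predictor of this bit with constant advantage yields a discrete-logarithm algorithm with polynomial overhead. Amplifying and fixing its randomness gives the claimed circuit. ∎

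### 1. A coherent phase from three noisy uses (Proof of Lemma 8)

*Consequences of $F=\infty$.* Let $\mathcal N^c$ be the complementary channel. Let $W$ be the Hilbert–Schmidt component of $P$ orthogonal to the Kraus span, scaled so that $\operatorname{Tr}(WP)=1$. Then $W$ is Hermitian and traceless, and $\mathcal N^c(W)=0$. Write

$$W=\begin{pmatrix}-1&w\\ \bar w&1\end{pmatrix},\qquad c=\frac1{1+|w|^2}.$$

The matrix $|0\rangle\langle0|+cW$ has trace one and determinant zero. It is thus a pure state $\varphi$, with $|\langle1|\varphi\rangle|^2=c$. The vectors $V\varphi$ and $V|0\rangle$ have the same reduced state on the environment. Hence some unitary $U$ on the channel output satisfies

$$UV\varphi=V|0\rangle.\tag{D1}$$

The matrices $|0\rangle\langle0|+\frac c2W$ and $|1\rangle\langle1|-\frac c2W$ are positive definite. So the environment states of $V|0\rangle$ and $V|1\rangle$ both have the support of $\mathcal N^c(\mathbb 1)$. By the Schmidt decomposition, there are contractions $A_+,A_-$ on the output and a constant $\nu\in(0,1]$ with

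$$A_+V|1\rangle=\nu V|0\rangle,\qquad A_-V|0\rangle=\nu V|1\rangle.\tag{D2}$$

*The first two uses.* Let $\eta\le c/6$, $a=2\eta/c$ and $s=\sqrt{1-2a}$. We prepare the qutrit state

$$\zeta(x)=\big(\sqrt{a+\eta}\,\bar z,\ s,\ \sqrt{a-\eta}\,z\big).$$

Start from the unit vector proportional to $(\sqrt{a+\eta}/\nu,\ s,\ \sqrt{a-\eta}/\nu)$.

Feed the first gate $|1\rangle$ if the qutrit is in its third level, and $|0\rangle$ otherwise. Apply the filter $A_+$ controlled on the third level. By Eq. (D2), success multiplies that level by $\nu z$ and leaves the common factor $V|0\rangle$.

Feed the second gate $|0\rangle$ on the first level and $|1\rangle$ otherwise, and apply $A_-$ controlled on the first level. Success multiplies that level by $\nu\bar z$ and leaves the common factor $zV|1\rangle$.

Both filters succeed with probability $p=(s^2+2a/\nu^2)^{-1}=1-\mathcal O(\eta)$, which is independent of $x$. The qutrit is then in the state $\zeta(x)$. The control has not been touched. On failure it stays untouched, and the third gate receives $|0\rangle$.

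*The third use.* On success, we convert $\zeta(x)$ exactly into

$$\xi_t(x)=\Big(s+\frac{2it\sin x}s,\ \sqrt{2a}\cos x,\ \sqrt{2a-4t^2/s^2}\,\sin x\Big).$$

For a family of vectors $u(x)$, write $K_u=\langle u(x')|u(x)\rangle$. Two families with the same kernel are related by an isometry that does not depend on $x$. We have

$$K_\zeta=s^2+(a+\eta)\bar zz'+(a-\eta)z\bar z',$$
$$K_{\xi_t}=s^2+a(\bar zz'+z\bar z')+t(z-\bar z-z'+\bar z').$$

Since $|t|\le\eta$, there is a family $\beta_t(x)$ with

$$c\,K_{\beta_t}=\eta(1+z\bar z')+t(z+\bar z').$$

In the monomials $(\bar z,1,z)$, the kernel $K_{\xi_t}-K_{\beta_t}$ has the coefficient matrix

$$\begin{pmatrix}2\eta/c&-t&0\\-t&1-5\eta/c&t-t/c\\0&t-t/c&\eta/c\end{pmatrix}.$$

This matrix is diagonally dominant and hence positive semidefinite. So $K_{\xi_t}-K_{\beta_t}=K_{\alpha_t}$ for some family $\alpha_t(x)$. Both families can be taken in $\mathbb C^3$. Expanding the products shows that

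$$K_{\alpha_t}+(1-c+c\bar zz')K_{\beta_t}=K_{\xi_t}+c(\bar zz'-1)K_{\beta_t}=K_\zeta .$$

The family $R(x)^\dagger\varphi$ has kernel $1-c+c\bar zz'$. An isometry controlled by $t$ therefore maps $\zeta(x)$ to

$$|0\rangle\otimes|0\rangle\otimes\alpha_t(x)+|1\rangle\otimes R(x)^\dagger\varphi\otimes\beta_t(x).$$

Apply the noisy gate to the middle qubit, and then apply $U$ controlled on the first. The rotation cancels $R(x)^\dagger$. By Eq. (D1), the result is $|0\rangle\alpha_t(x)+|1\rangle\beta_t(x)$ tensored with $V|0\rangle$. This family has kernel $K_{\xi_t}$, so a second controlled isometry turns it into $\xi_t(x)$.

*The overlap.* Since $a=\Theta(\eta)$ and $|t|\le\eta$,

$$\begin{aligned}\langle\xi_0|\xi_t\rangle&=s^2+2it\sin x+2a\cos^2x+2a\sqrt{1-2t^2/(as^2)}\,\sin^2x\\&=1+2it\sin x-2t^2\sin^2x+\mathcal O(\eta^3).\end{aligned}$$

All other factors, and the failure branch, are independent of $t$. Thus $\langle\Psi_0|\Psi_t\rangle=1-p+p\langle\xi_0|\xi_t\rangle$. Because $(p-p^2)t^2=\mathcal O(\eta^3)$, this equals $e^{2ipt\sin x}+\mathcal O(\eta^3)$. ∎

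### 2. Extracting reliable bits (Proof of Lemma 9)

Put $K=\lfloor d^{1/9}\rfloor$ and $b=K^8$. Choose $r$ disjoint blocks of $b$ angles, which is possible because $rb\le d$. We describe the procedure for one block.

Prepare a control in the state $K^{-1/2}\sum_{u=0}^{K-1}|u\rangle$. Apply Lemma 8 to every angle of the block, with $t=u/\sqrt b$ and $\eta=K^{-3}$. Define

$$\Theta=\frac{2p}{\sqrt b}\sum_{j\in\text{block}}\sin x_j,\qquad\Phi_u=\bigotimes_{j\in\text{block}}\Psi_{u/\sqrt b}(x_j).$$

Multiplying the overlaps gives $\langle\Phi_0|\Phi_u\rangle=e^{iu\Theta}+\mathcal O(b\eta^3)$, and $b\eta^3=1/K$. The full state is therefore within squared distance $\mathcal O(1/K)$ of

$$K^{-1/2}\sum_ue^{iu\Theta}|u\rangle\otimes\Phi_0 .\tag{D3}$$

Define the bit of this block as $\operatorname{sign}\sin\Theta$. The processor measures the control in the Fourier basis, obtains $y\in(2\pi/K)\mathbb Z$, and reports $\operatorname{sign}\sin y$.

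In the state (D3), an outcome at circular distance $\ell$ from $\Theta$ has probability at most $\pi^2/(K\ell)^2$. If $\Delta$ is the distance from $\Theta$ to $\pi\mathbb Z$, the report is thus wrong with probability $\mathcal O(\min\{1,1/(K\Delta)\})$.

It remains to average over $\mathbf x$. The Fourier coefficients of $\Theta$ modulo $2\pi$ are $J_0(2pk/\sqrt b)^b$, where $J_0$ is the Bessel function. There is an absolute $c_0>0$ with $|J_0(u)|\le(1+c_0u^2)^{-1/4}$. This follows from $J_0(u)=1-u^2/4+\mathcal O(u^4)$, from $|J_0(u)|<1$ for $u\ne0$, and from $J_0(u)=\mathcal O(|u|^{-1/2})$. By Bernoulli's inequality, the $k$-th coefficient has modulus at most $(1+c_0p^2k^2)^{-1}$.

So $\Theta$ modulo $2\pi$ has a density bounded independently of $b$, and the average error in the state (D3) is $\mathcal O(\ln K/K)$. The error in the actual state is at most twice this plus twice the squared distance. A union bound over the blocks gives a total error $\mathcal O(r\ln K/K)=o(1)$.

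Negating the angles of a block flips its bit almost surely, so the bits are independent and uniform. To sample conditionally, draw $\mathbf x$ uniformly and negate each block whose bit disagrees with $\mathbf s$. By the density bound, polynomially many digits suffice for this computation, up to negligible error. ∎

## SM E. Learnability for arbitrary tunable gates (Proof of Theorem 4)

Round each input to a grid of spacing $\sqrt\epsilon/(8\mathsf Ldm)$. There are at most $dm$ tunable gates, so this changes $f$ by at most $\sqrt\epsilon/8$. The rounded inputs have a product distribution on a finite set.

Let $D_0$ be the input dimension of $\mathcal N$. Dilate each channel $\mathcal A^{(l)}_x$, which acts on this input space, to a unitary $U_x$ of dimension $D_1=D_0^3$. The preceding fixed operation supplies the ancilla. The gate is then $U_x$ followed by $\mathcal N\otimes\operatorname{Tr}$. This last channel has full Kraus span; let $V$ be its Stinespring isometry.

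Choose Hermitian preimages for a Hermitian basis that contains the identity. This gives a linear map $X\mapsto\Gamma[X]$ into environment operators, with

$$V^\dagger\Gamma[X]V=X,\qquad\Gamma[X^\dagger]=\Gamma[X]^\dagger,\qquad\Gamma[\mathbb 1]=\mathbb 1 .$$

Put $\Xi[X]=\Gamma[X]V-VX$, so that $V^\dagger\Xi[X]=0$ and $\Xi[\mathbb 1]=0$. Expand $U_x=\sum_iu_i(x)E_i$ in matrix units. With $V_x=VU_x$ and $C(x,x')=\Gamma[U_xU_{x'}^\dagger]$, we obtain

$$C(x,x')V_{x'}=V_x+\sum_i\big(\overline{u_i(x')}-\overline{u_i(x)}\big)\,\Xi[U_xE_i^\dagger]\,U_{x'} .$$

This is Eq. (B5). Take the catalyst $\bigotimes_i\chi[u_i(x)/2]$ and the operator $\tilde U=2\sum_iE_i\otimes\mathsf S_i$. Equation (B6) then holds with a constant $a$ that depends only on $\mathcal N$.

For any two inputs, each catalyst factor has an overlap of modulus at least $3/5$. The coherent states have an overlap of modulus at least $e^{-2aD_1}$. Put $c_1=(3/5)^{D_1^2}e^{-2aD_1}$.

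Let $\chi_j$ be the tensor product of the catalysts of all gates that use $x_j$. Enlarging a catalyst preserves Eq. (B2), so Lemma 5 applies. Its reference states have overlaps of modulus at least $c_1^m$. By Eq. (B4) and Lemma 6, the rounded function satisfies Eq. (B1) with $\beta=2c_1^{-2m}$.

Set $\Lambda=2(1+\beta)\ln(64/\epsilon)$. Truncating the rounded function at $|S|\le\Lambda$ changes it by at most $\sqrt\epsilon/8$ in norm. Hence $f$ is within squared distance $\epsilon/16$ of the span of products of at most $\Lambda$ single-coordinate grid-cell indicators. This span has dimension $(\mathsf Ldm/\epsilon)^{\mathcal O(\Lambda)}$, and Lemma 2 completes the proof. ∎
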